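# Sharp Mixing Times for Metropolis-Hastings in the Representation Space of a Tree Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the adaptive Metropolis-Hastings algorithm introduced by Rabusseau and Denis (2014) to maximize a tree series in a linear representation space. Their main theorem gives weak convergence, with no rate. For the same algorithm, and under weaker assumptions, we first prove convergence in total variation with an explicit bound at every step. Under their assumptions, we show that the convergence is geometric whenever the trees stay away from the boundary of the state space. We then determine the worst-case mixing time on posterior series, up to constants that depend only on bounds for the proposal density. Finally, we prove an exponential separation between this algorithm and Metropolis-Hastings in the space of trees, on the problem used to compare them experimentally.

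**Keywords:** Tree series, Linear representation, Adaptive Metropolis-Hastings, Mixing time, Coupling

## 1. Introduction

A linear representation sends trees to the points of a finite-dimensional vector space (Berstel and Reutenauer, 1982). Rabusseau and Denis (2014) use this space to search for a tree maximizing a non-negative series $\phi$. They extend $\phi$ to a concave function on a simplex. They then run a Metropolis-Hastings (MH) chain whose target is the extension built from the trees generated so far, while the proposals of the chain decide which tree is modified next. Their Theorem 4.3 states that, for summable $\phi$, the law of the chain converges weakly to the normalized extension of the whole series.

A typical application is procedural modeling (Talton et al., 2011), where $\phi$ is the product of a prior $\pi$ on derivation trees and a bounded likelihood. A user needs to know how long to run the algorithm, and whether it can be faster than MH on trees. Weak convergence answers neither question, and we know of no later analysis of this algorithm.

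We bound the total variation error at every step, without requiring summability (Theorem 3.1). For series dominated by the prior, we prove that the worst-case number of steps needed to reach error $\varepsilon$ is

$$
\Theta\left(D\ln\frac1\varepsilon+\frac{\Lambda}{\kappa\delta}\,\ln\Big(1+\frac{\min\{1,D\delta\}}{\varepsilon}\Big)\right) \tag{1}
$$

(Theorem 3.2). Here $D-1$ is the dimension, $\Lambda$ measures the mismatch between $\phi$ and $\pi$, $\kappa$ is the probability of regenerating a whole tree, and $\delta$ measures how far the trees are from the boundary of the simplex. The implied constants depend only on upper and lower bounds for the proposal density. Throughout the paper, expressions of this form are read at $\delta=0$ as their limit, so the second term becomes $D\Lambda/(\kappa\varepsilon)$.

The original proof relies on the qualitative theorem of Fort et al. (2011). The closest quantitative results address other settings. The upper bounds of Andrieu and Atchadé (2007) and Brown and Rosenthal (2024) concern kernels that share a stationary distribution. Atchadé and Wang (2015) allow this distribution to change, and obtain a sharp $1/n$ rate for importance resampling MCMC, but their adaptation evolves independently of the main chain. Davis et al. (2020) treat targets refined online, under a deterministic bound on the error of the log-density. Here the target jumps at random times that depend on the chain, and we control its error only on average. Perturbation bounds (Mitrophanov, 2005; Rudolf and Schweizer, 2018) multiply a one-step error by a mixing time, which would cost an extra factor $D$. Removing this factor is the main step in our upper bound.

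Section 2 recalls the setting. In Section 3, we state the main results and prove the upper bounds. Section 4 gives the matching lower bound. We compare the algorithm with MH in the space of trees in Section 5, and Section 6 lists some remaining questions.

## 2. Preliminaries

The extension and the algorithm below are those of Rabusseau and Denis (2014).

**Trees and Tree Series.** Let $T_\mathcal F$ be the set of trees on a finite ranked alphabet $\mathcal F$, and let $|t|$ be the number of nodes of $t$. A *context* $c$ is a tree with one hole $\square$, and $c[\tau]$ is the result of filling the hole with $\tau$. We write $C_\mathcal F(t)$ for the set of contexts $c$ such that $t=c[\tau]$ for some $\tau$. It contains the empty context $\square$.

A *tree series* is a map $T_\mathcal F\to\mathbb R$. For a probability distribution $\pi$ on $T_\mathcal F$ with full support, $c^{-1}\pi$ is the distribution proportional to $\tau\mapsto\pi(c[\tau])$. A *linear representation* $(V,\mu)$ assigns to each symbol $\sigma$ of arity $p$ a $p$-linear map $\mu(\sigma):V^p\to V$. It acts on trees by $\mu(\sigma(t_1,\dots,t_p))=\mu(\sigma)(\mu(t_1),\dots,\mu(t_p))$.

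**Extension of a Series.** Let $d=\dim V\ge1$ and $D=d+1$. Let $\mathcal X\subseteq V$ be a simplex with vertices $s_1,\dots,s_D$ whose interior contains $\mu(T_\mathcal F)$, and let $\beta_1,\dots,\beta_D$ be its barycentric coordinates. We normalize Lebesgue measure so that $\mathrm{vol}(\mathcal X)=1$. Densities and integrals on $\mathcal X$ refer to this measure.

Let $\phi\ge0$ be a tree series with $0<M=\sup\phi<\infty$. Regard each vertex as an extra symbol, with $\mu(s_i)=s_i$ and $\phi(s_i)=0$. For $T\subseteq T_\mathcal F$, set

$$
\widetilde\phi_T(x)=\sup\Big\{\sum_i\alpha_i\phi(\tau_i)\ :\ x=\sum_i\alpha_i\mu(\tau_i)\Big\}, \tag{2}
$$

where the supremum runs over finite convex combinations with $\tau_i\in T\cup\{s_1,\dots,s_D\}$. This is the least non-negative concave function $h$ on $\mathcal X$ such that $h(\mu(t))\ge\phi(t)$ for all $t\in T$. Its supremum is $\sup_T\phi$. Unless it vanishes identically, it is positive on the interior of $\mathcal X$. For finite $T$, (2) is a linear program.

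**The Adaptive Algorithm.** Fix a distribution $\pi$ with full support on $T_\mathcal F$ and, for each tree $t$, a distribution $q_t$ with full support on $C_\mathcal F(t)$. Let $q$ be a symmetric transition density on $\mathcal X$, with

$$
\gamma=\inf q>0,\qquad \Gamma=\sup q\le\infty .
$$

Thus $\gamma\le1\le\Gamma$. We start from $T_1=\{t_1\}$, where $t_1$ is a fixed tree with $\phi(t_1)>0$, as is needed for the first target to be defined. The point $X_1$ may have any law on the interior of $\mathcal X$.

> **Algorithm 1** (one step, from $(X_n,T_n)$)
>
> 1. Propose $X^*\sim q(X_n,\cdot)$.
> 2. Compute an optimal combination in (2) for $\widetilde\phi_{T_n}(X^*)$.
> 3. Among the trees in this combination, pick a *parent* $t$ with probability proportional to its weight.
> 4. Sample $c\sim q_t$ and $\tau\sim c^{-1}\pi$, and set $T_{n+1}=T_n\cup\{c[\tau]\}$.
> 5. Set $X_{n+1}=X^*$ with probability $\min\{1,\widetilde\phi_{T_n}(X^*)/\widetilde\phi_{T_n}(X_n)\}$, and $X_{n+1}=X_n$ otherwise.

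Ties in line 2 may be broken by any measurable rule.

**Notations.** Let $\mathcal G_n$ be the history up to the production of $(X_n,T_n)$. We write

$$
f_n=\widetilde\phi_{T_n},\quad f=\widetilde\phi_{T_\mathcal F},\quad Z_n=\int f_n,\quad Z=\int f,\quad \eta_n=1-Z_n/Z .
$$

For $h\ge0$, let $\hat h$ be the distribution with density $h/\int h$. If $0\le g\le h$ and $\int g>0$, both $\hat g$ and $\hat h$ have density at least $g/\int h$. Hence

$$
\|\hat g-\hat h\|_{TV}\le 1-\frac{\int g}{\int h}. \tag{3}
$$

The error at step $n$ is $\mathrm{err}(n)=\|\mathbb P(X_n\in\cdot)-\hat f\|_{TV}$. The *mixing time* $n_{\rm mix}(\varepsilon)$ is the least $n_0$ such that $\mathrm{err}(n)\le\varepsilon$ for all $n\ge n_0$.

## 3. Convergence in the Representation Space

We first state the results. We then show that $f_n$ approaches $f$ in integral, and that the chain follows this moving target.

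### 3.1. Parameters and Main Results

**Definition 3.1.**

- *A number $\kappa>0$ is a* restart rate *if, at every step $n$, the context drawn in line 4 is $\square$ with conditional probability at least $\kappa$ given $\mathcal G_n$.*
- *A number $\delta\in[0,1)$ is a* margin *if $\delta=0$, or if $\mu(T_\mathcal F)\subseteq\delta\mu(\hat t)+(1-\delta)\mathcal X$ for some maximizer $\hat t$ of $\phi$.*
- *A number $\Lambda$ is a* domination constant *if $\phi(t)\le\Lambda M\pi(t)$ for all $t$.*

If $\inf_tq_t(\square)$ is positive, it is a restart rate. Lemma 3.2 will show that a restart rate also exists whenever $\phi$ is summable.

If $\phi$ has a maximizer, then $\inf_{t,i}\beta_i(\mu(t))$ is a margin. It is positive exactly when the closure of $\mu(T_\mathcal F)$ lies in the interior of $\mathcal X$. The simplex can always be chosen in this way, and the proof of Theorem 4.2 of Rabusseau and Denis (2014) already uses this separation.

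Finally, if $\phi$ is the product of $\pi$ and a likelihood bounded by 1, then $1/M$ is a domination constant.

Our bounds involve the constant

$$
K=\frac{150}{\gamma}\min\Big\{D,\ \Gamma+\ln\frac1\gamma\Big\}.
$$

**Theorem 3.1.** *Let $\kappa$ be a restart rate and $\delta$ a margin. Then $\mathrm{err}(n)\to0$. Moreover, for all integers $k\ge0$ and $n\ge2k+1$,*

$$
\mathrm{err}(n)\le e^{-\gamma k/(2D)}+2Kr_k,\qquad\text{where}\quad r_k=\sup_{t:\ \phi(t)>\delta M}\ \min\Big\{1,\frac{D\phi(t)}M\Big\}\,e^{-\kappa k\pi(t)} .
$$

The first part of the next statement contains Theorem 4.3 of Rabusseau and Denis (2014).

**Corollary 3.1.** *If $\phi$ is summable, the law of $X_n$ converges to $\hat f$ in total variation. If there is also a positive margin, then almost surely $f_n=f$ for all large $n$, and $\mathrm{err}(n)\le C\rho^n$ for some $C<\infty$ and $\rho<1$.*

**Theorem 3.2.** *Let $\kappa$, $\delta$ and $\Lambda$ be as in Definition 3.1, and let $\omega=\min\{1,D\delta\}$.*

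*i) For all $\varepsilon\in(0,1)$,*

$$
n_{\rm mix}(\varepsilon)\le3+\frac{4D}\gamma\ln\frac2\varepsilon+\frac{2\Lambda}{\kappa\delta}\ln\Big(1+\frac{4K\omega}\varepsilon\Big).
$$

*ii) Fix $0<\gamma_0\le1\le\Gamma_0<\infty$. Let $n^*$ be the supremum of $n_{\rm mix}(\varepsilon)$ over all instances and initializations in dimension $d$ that admit these parameters and satisfy $\gamma_0\le q\le\Gamma_0$. For all*

$$
D\ge2,\quad \Lambda\ge2,\quad 0<\kappa<1,\quad 0\le\delta\le1/200,\quad 0<\varepsilon\le10^{-6},
$$

*the order of $n^*$ is given by (1), with implied constants depending only on $\gamma_0$ and $\Gamma_0$.*

### 3.2. Properties of the Extensions

We begin with two classical facts of convexity, whose proofs we include.

**Lemma 3.1.** *Let $h\ge0$ be concave on $\mathcal X$, with $0<H=\sup h<\infty$.*

*i) For $s\in[0,1]$, we have $\int(h-sH)_+\ge H(1-s)^D/D$. In particular, $H\le D\int h$.*

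*ii) If $\int h=1$, then for all $L\ge1$ we have $\int(h-L)_+\le e^{-L}$ and $\mathrm{vol}\{h>L\}\le e^{1-L}$.*

*Proof.* For $x\in\mathcal X$ and $r\in[0,1]$, the set $\{h\ge rh(x)\}$ contains $rx+(1-r)\mathcal X$, which has volume $(1-r)^d$. Integrating over $r\in[s,1]$ and letting $h(x)\to H$ gives i).

The function $G(s)=\mathrm{vol}\{h>s\}$ is log-concave on $[0,\infty)$ by the Brunn-Minkowski inequality, and $G(0)=1$. Hence $G(s+r)\le G(s)G(r)$. Since $\int_0^\infty G=1$, the function $I(s)=\int(h-s)_+$ satisfies

$$
I(s)=\int_0^\infty G(s+r)\,dr\le G(s)=-I'(s)
$$

almost everywhere. As $I(0)=1$, we get $I(s)\le e^{-s}$. Finally, $G(L)\le I(L-1)$. □

The next lemma shows that the algorithm often picks a good parent, however many trees it has stored.

**Lemma 3.2.** *Let $M_n=\max_{T_n}\phi$ and $s\in[0,1)$. The parent $t$ chosen at step $n$ satisfies*

$$
\mathbb P\big(\phi(t)>sM_n\mid\mathcal G_n\big)\ge\gamma(1-s)^d/D .
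$$

*If $\phi$ is summable, then $\frac{\gamma}{eD}\min\{q_t(\square):\phi(t)>\phi(t_1)/D\}$ is a restart rate.*

*Proof.* The trees in the optimal combination have total weight at most 1, and the vertices have value 0. Therefore, conditionally on $\mathcal G_n$ and $X^*$,

$$
f_n(X^*)\le\mathbb E\,\phi(t)\le sM_n+(1-s)M_n\,\mathbb P\big(\phi(t)>sM_n\big).
$$

The last probability is thus at least $(f_n(X^*)-sM_n)_+/((1-s)M_n)$. We integrate over $X^*$, whose density is at least $\gamma$, and apply Lemma 3.1 i).

For the second claim, take $s=1/D$, so that $(1-s)^d\ge1/e$, and note that $M_n\ge\phi(t_1)$. By summability, the minimum runs over a finite set, so it is positive. □

**Proposition 3.1.** *Let $\kappa$ be a restart rate, $\delta$ a margin, and $E=\{t:\phi(t)>\delta M\}$. Then $f=\widetilde\phi_E$, and $\mathbb E\,\eta_{k+1}\le2r_k$ for all $k\ge0$.*

*Proof.* We have $\widetilde\phi_E(\mu(t))\ge\delta M$ for every tree $t$. This is trivial if $\delta=0$, and otherwise follows from concavity because $\hat t\in E$. Hence $\widetilde\phi_E(\mu(t))\ge\phi(t)$ also holds for $t\notin E$, and $f=\widetilde\phi_E$.

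At each step, a given tree $t$ is generated with conditional probability at least $\kappa\pi(t)$. So $\mathbb P(t\notin T_{k+1})\le e^{-\kappa k\pi(t)}$. For $t\in E$, the definition of $r_k$ and Lemma 3.1 i) give

$$
\phi(t)\,\mathbb P(t\notin T_{k+1})\le r_k\max\{\phi(t),M/D\}\le r_k(\phi(t)+Z).
$$

It follows that the non-negative concave function $x\mapsto\mathbb Ef_{k+1}(x)+r_kZ$ is at least $(1-r_k)\phi(t)$ at $\mu(t)$, for every $t\in E$. Since $r_k\le1$, it dominates $(1-r_k)\widetilde\phi_E=(1-r_k)f$. Integration gives $\mathbb EZ_{k+1}\ge(1-2r_k)Z$. □

### 3.3. Following a Moving Target

Following Roberts and Rosenthal (2007), we couple the algorithm with a chain whose adaptation is frozen. We let the two chains separate and meet repeatedly. A separation can last about $D/\gamma$ steps if it occurs where the target is large. We show that such separations are correspondingly rare.

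**Proposition 3.2.** *For all $1\le k\le n$,*

$$
\mathrm{err}(n)\le e^{-\gamma(n-k)/(2D)}+\mathbb E\min\{1,K\eta_k\}.
$$

*Proof.* Rescale $\phi$ so that $Z=1$. Then $f\le D$ by Lemma 3.1. It suffices to prove the bound conditionally on $\mathcal G_k$. Put $g=f_k$ and $\eta=\eta_k=\int(f-g)$, so that $g\le f_j\le f$ for all $j\ge k$. Since $K\ge4$, we may assume that $\eta\le1/4$.

*The coupling.* Let $(Y_j)_{j\ge k}$ be the MH chain with proposal $q$ and target $\hat g$, started from $Y_k\sim\hat g$. We couple it with the algorithm as follows.

- If $X_j=Y_j$, the two chains receive the same proposal.
- Otherwise, with probability $\gamma$ they receive the same uniform point of $\mathcal X$. With probability $1-\gamma$ they receive independent proposals, with densities $(q(X_j,\cdot)-\gamma)/(1-\gamma)$ and $(q(Y_j,\cdot)-\gamma)/(1-\gamma)$.

Both chains use the same uniform variable for acceptance, and trees are generated with fresh randomness. Each process has its correct transition given the joint past. In particular, $Y_j\sim\hat g$ for all $j$. Define

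$$
w(x,y)=\max\{f(x),g(y)\}.
$$

*Duration of a separation.* Suppose that $X_j\ne Y_j$ and $w(X_j,Y_j)\le L$, where $L\ge2$. A common proposal $y$ is accepted by both chains with probability at least $\min\{1,g(y)/L\}$. By Lemma 3.1 ii), the chains meet at the next step with probability at least

$$
\frac\gamma L\int\min\{g,L\}\ge\frac\gamma L\big(1-\eta-e^{-L}\big)\ge\frac\gamma{2L}. \tag{4}
$$

Consider any joint history with $X_j\neq Y_j$ and $w(X_j,Y_j)=w$. We give two bounds on the probability that the chains stay apart for $m$ further steps. Taking $L=D$ in (4) gives the first bound, $(1-\gamma/(2D))^m$.

For the second, suppose $\Gamma<\infty$ and let $L\ge\max\{w,2\}$. The value $w(X,Y)$ can exceed $L$ only after one of the $2m$ proposals has fallen in $\{f>L\}$. By (4) and Lemma 3.1 ii), the probability is at most $e^{-\gamma m/(2L)}+2m\Gamma e^{1-L}$. Choose

$$
B=1+\ln(\Gamma/\gamma),\qquad L=\max\{w,\,2B,\,2\sqrt{\gamma m}\}.
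$$

Since $L\ge B+\sqrt{\gamma m}$, and $r^2e^{-3r/4}\le1$ for $r\ge0$, we have

$$
2m\Gamma e^{1-L}\le2\gamma m\,e^{-\sqrt{\gamma m}}\le2e^{-\sqrt{\gamma m}/4}.
$$

This gives the second bound, $e^{-\gamma m/(2w+4B)}+3e^{-\sqrt{\gamma m}/4}$.

Let $\psi(w,m)$ be the smaller of the two bounds, or the first one if $\Gamma=\infty$. It depends on the history only through $w$. Comparing sums with integrals, and using $\int_0^\infty e^{-\sqrt{\gamma m}/4}\,dm=32/\gamma$, we obtain

$$
\sum_{m\ge0}\psi(w,m)\le\frac1\gamma\min\{2D,\ 2w+4B+100\}. \tag{5}
$$

*Frequency of separations.* If $X_j=Y_j$, there are two ways of reaching $(X_{j+1},Y_{j+1})=(x,y)$ with $x\ne y$. Write $w=w(x,y)$ and $g_*=\min\{g(x),g(y)\}$.

- Both chains are at $x$, the proposal is $y$, and only $Y$ accepts. Here $Y$ accepts with probability $g_*/g(x)$, and $X$ accepts with probability at least $\min\{1,g(y)/f(x)\}=g(y)/w$.
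- Both chains are at $y$, the proposal is $x$, and only $X$ accepts. Here $X$ accepts with probability at most $\min\{1,f(x)/g(y)\}=f(x)/w$, and $Y$ accepts with probability $g_*/g(y)$.

These bounds do not depend on $T_j$, and $g(x)g(y)/w\le g_*\le f(x)g(y)/w$. Recall that $Y_j$ has density $g/(1-\eta)$ and that $q$ is symmetric. The law of $(X_{j+1},Y_{j+1})$, restricted to the event that the chains separate at step $j$, therefore has density at most

$$
\frac{q(x,y)}{1-\eta}\left[\Big(g_*-\frac{g(x)g(y)}w\Big)+\Big(\frac{f(x)g(y)}w-g_*\Big)\right]
=\frac{q(x,y)\,(f-g)(x)\,g(y)}{(1-\eta)\,w(x,y)}=:J(x,y).
$$

Using $g(y)\le w(x,y)$ for the first integral and $q\le\Gamma$ for the second, we get

$$
\iint J\le\frac43\eta,\qquad\iint Jw\le\Gamma\eta. \tag{6}
$$

*Combining the estimates.* If $X_n\ne Y_n$, then either the chains were apart at all times in $[k,n]$, or there is a last time $j<n$ at which they were together. The first event has probability at most $e^{-\gamma(n-k)/(2D)}$. By (5) and (6), the second has probability at most

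$$
\sum_{j=k}^{n-1}\iint J(x,y)\,\psi\big(w(x,y),n-j-1\big)\,dx\,dy\le\frac{4\eta}{3\gamma}\min\{2D,\ 2\Gamma+4B+100\}.
$$

Since $2\Gamma+4B+100\le106(\Gamma+\ln(1/\gamma))$, this is at most $(K-1)\eta$. To finish, note that $Y_n\sim\hat g$, and that $\|\hat g-\hat f\|_{TV}\le\eta$ by (3). □

### 3.4. Proof of Convergence

*Proof of Theorem 3.1.* Apply Proposition 3.2 at time $k+1$, and then Proposition 3.1. This gives the stated inequality.

Almost surely, every tree eventually enters $T_n$. The combinations in (2) are finite, so $f_n\uparrow f$ pointwise and $\eta_n\to0$ almost surely. Proposition 3.2 with $k=\lceil n/2\rceil$ and dominated convergence give $\mathrm{err}(n)\to0$. □

*Proof of Corollary 3.1.* Lemma 3.2 provides a restart rate, so Theorem 3.1 applies. If $\delta>0$, the set $E$ of Proposition 3.1 is finite. Almost surely $E\subseteq T_n$ for large $n$, and then $f_n=f$. Moreover, $r_k\le\exp(-\kappa k\min_E\pi)$. □

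*Proof of the upper bounds in Theorem 3.2.* Let $\varepsilon'=\varepsilon/(4K)$, and let $k$ be the least integer such that

$$
k\ge\frac{2D}\gamma\ln\frac2\varepsilon\qquad\text{and}\qquad k\ge\frac\Lambda{\kappa\delta}\ln\Big(1+\frac\omega{\varepsilon'}\Big).
$$

Consider a tree with $u=\phi(t)/M>\delta$. Then $\pi(t)\ge u/\Lambda$. If $\delta>0$, Bernoulli's inequality gives

$$
e^{\kappa k\pi(t)}\ge\Big(1+\frac\omega{\varepsilon'}\Big)^{u/\delta}\ge\frac{\omega u}{\delta\varepsilon'}\ge\frac{\min\{1,Du\}}{\varepsilon'}.
$$

If $\delta=0$, then $e^{\kappa k\pi(t)}\ge\kappa ku/\Lambda\ge Du/\varepsilon'$. In both cases $r_k\le\varepsilon'$. Theorem 3.1 gives $n_{\rm mix}(\varepsilon)\le2k+1$, which proves i).

The upper bound in ii) follows because $K$ is bounded in terms of $\gamma_0$ and $\Gamma_0$, and $\ln(1+4Kx)\le4K\ln(1+x)$ for $x\ge0$. □

## 4. Optimality Study

In this section, we prove the lower bound in Theorem 3.2. We place rarely generated trees of small value near the vertices of the simplex. The positions are chosen so that every intermediate target can be computed exactly.

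### 4.1. A Family of Instances

Fix $\Lambda\ge2$ and $\kappa\in(0,1)$. Fix also an integer $1\le m\le d$ and a real $u>0$ with $mu\le1/200$. Put $\theta=u/(1-u)$, so that $m\theta\le1/199$.

Take a simplex $\mathcal X$ with centroid $0$. Let $p_0=0$ and $p_i=(1-u)s_i$ for $1\le i\le m$. The vectors $p_1,\dots,p_m$ are linearly independent, so some linear form $\lambda$ equals 1 on each of them. The alphabet consists of a leaf $a$ and unary symbols $\sigma_0,\dots,\sigma_m$, with

$$
\mu(a)=p_1,\qquad\mu(\sigma_i)(x)=\lambda(x)\,p_i .
$$

Then $\mu(\sigma_i(a))=p_i$ and $\mu(T_\mathcal F)=\{p_0,\dots,p_m\}$.

Let $\phi(\sigma_0(a))=1$ and $\phi(\sigma_i(a))=2u$ for $1\le i\le m$, and let $\phi$ vanish elsewhere. Set $\pi=\phi/\Lambda$ on the support of $\phi$. This uses mass $(1+2mu)/\Lambda<1$, and we spread the rest over all the other trees.

Finally, take $q\equiv1$, $t_1=\sigma_0(a)$, and $q_t(\square)=\kappa$ for all $t\ne a$. The instance has restart rate $\kappa$ and domination constant $\Lambda$, and every $\delta\le u$ is a margin.

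We use the coordinates

$$
z=D\min_i\beta_i,\qquad \xi_i=\beta_i-z/D,\qquad v_i=\xi_i/(1-z).
$$

A point $x$ is the convex combination with weight $z$ on $0$ and weight $\xi_i$ on $s_i$. For $x\neq0$, the $v_i$ are the barycentric coordinates of its radial projection on the boundary. When $x$ is uniform, this projection is independent of $z$, and is uniform on a uniformly chosen facet. Consequently,

$$
\mathrm{vol}\{z\le s\}=1-(1-s)^d\le ds\quad(0\le s\le1),\qquad\int z=\int v_i=\frac1D,\qquad\int v_iv_l\le\int v_i^2=\frac2{D^2}. \tag{7}
$$

For $S\subseteq\{1,\dots,m\}$, let $h_S$ be the extension built from the trees $\sigma_i(a)$ with $i\in S\cup\{0\}$. In particular, $f=h_{\{1,\dots,m\}}$.

**Lemma 4.1.** *We have $h_S=z+\min\{z,\ \theta\sum_{i\in S}\xi_i\}$.*

*Proof.* The functions $2z$ and

$$
z+\theta\sum_{i\in S}\xi_i=\Big(1-\frac{\theta|S|}D\Big)z+\theta\sum_{i\in S}\beta_i
$$

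are concave and non-negative. Both are at least 1 at $p_0$, and both equal $2u$ at $p_i$ for $i\in S$. Hence both dominate $h_S$.

Conversely, start from the combination with weights $z$ and $\xi_i$, whose value is $z$. For $i\in S$, exchange weight $r$ on $s_i$ and weight $\theta r$ on $p_0$ for weight $(1+\theta)r$ on $p_i$. This preserves the total weight, and it preserves the point because $(1+\theta)(1-u)=1$. It increases the value by $2u(1+\theta)r-\theta r=\theta r$. Continue until the weight on $p_0$, or all the weights on the $s_i$ with $i\in S$, have been used. The total gain is the stated minimum. □

**Lemma 4.2.** *Let $A=\{z\le1/(8D)\}$. For every $S$, we have $\hat f(A)-\hat h_S(A)\ge\theta(m-|S|)/80$.*

*Proof.* Let $S^c=\{1,\dots,m\}\setminus S$ and $j=|S^c|$. By Lemma 4.1,

$$
0\le f-h_S\le\theta(1-z)\sum_{i\in S^c}v_i,
$$

with equality on the right outside the set $A'=\{z<\theta\sum_{l\le m}v_l\}$. In particular, $\int(f-h_S)\le\theta j/D$.

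By (7) and independence, we have $\mathrm{vol}(A)\ge1-e^{-1/16}\ge1/17$ and $\int_Av_i=\mathrm{vol}(A)/D$, while

$$
\int_{A'}v_i\le d\theta\sum_{l\le m}\int v_iv_l\le\frac{2m\theta}D\le\frac{\mathrm{vol}(A)}{4D}.
$$

Since $1-z\ge15/16$ on $A$, it follows that $\int_A(f-h_S)\ge0.7\,\mathrm{vol}(A)\,\theta j/D$.

The inequalities $z\le h_S\le f\le2z$ give $\int h_S\le2/D$ and $\hat f(A)\le\mathrm{vol}(A)/4$. Therefore

$$
\hat f(A)-\hat h_S(A)=\frac{\int_A(f-h_S)-\hat f(A)\int(f-h_S)}{\int h_S}\ge\frac{0.45}2\,\mathrm{vol}(A)\,\theta j\ge\frac{\theta j}{80}.
$$

□

### 4.2. Proof of the Lower Bound

**Proposition 4.1.** *Consider the instance above, and let $p=2\kappa u/\Lambda$.*

*i) If $X_1=0$, then $\mathrm{err}(n)\ge e^{-2(n-1)/D}$ for all $n\ge1$.*

*ii) If $X_1\sim\hat f_1$ and $Dp\le1/320$, then $\mathrm{err}(n)\ge\frac{mu}{160}(1-p)^{n-1}$ for all $n\ge1$.*

*Proof.* We have $f_n\le1=f_n(0)$, so the chain leaves $0$ with probability $Z_n\le(1+m\theta)/D\le1.01/D$. Since $1-1.01/D\ge e^{-2/D}$ and $\hat f$ has no atom, i) follows.

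Let $S_n=\{i\ge1:\sigma_i(a)\in T_n\}$, so that $f_n=h_{S_n}$. A tree $t$ with $\phi(t)=0$ has no weight in an optimal combination, because $f_n(\mu(t))>0$. Thus every parent has the form $\sigma_i(a)$. Its only non-empty context produces either the parent itself or a tree of value zero.

The set $S_n$ therefore grows only through restarts, whose probability is $\kappa$ for every parent. Hence the process $(S_n)$ is independent of $X_1$, of the proposals and of the acceptance variables. Each missing index enters it with probability $p$ per step.

Condition on the whole process $(S_n)$. Then $(X_n)$ is a Markov chain whose $n$-th kernel preserves $\hat f_n$ and dominates the measure $f_n(y)\,dy$, of mass at least $1/D$. As in the usual analysis of the independence sampler (Mengersen and Tweedie, 1996), this kernel contracts total variation by the factor $1-1/D$.

Let $\zeta_n$ be the total variation distance between the conditional law of $X_n$ and $\hat f_n$. Each new index adds at most $\theta/D$ to $Z_n$, so (3) gives

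$$
\zeta_1=0,\qquad\zeta_{n+1}\le(1-1/D)\,\zeta_n+\theta\,(|S_{n+1}|-|S_n|).
$$

The last term has expectation $m\theta p(1-p)^{n-1}$. Since $(1-1/D)\,2Dp+p\le2Dp(1-p)$, induction yields

$$
\mathbb E\zeta_n\le2Dp\,m\theta(1-p)^{n-1}\le\frac{m\theta}{160}(1-p)^{n-1}.
$$

On the other hand, $\mathbb E(m-|S_n|)=m(1-p)^{n-1}$. By Lemma 4.2,

$$
\mathrm{err}(n)\ge\hat f(A)-\mathbb P(X_n\in A)\ge\frac{m\theta}{80}(1-p)^{n-1}-\mathbb E\zeta_n .
$$

This proves ii), as $\theta\ge u$. □

*Proof of the lower bound in Theorem 3.2.* Choose

$$
u=\max\{\delta,\ 1000\varepsilon/d\},\qquad m=\min\{d,\ \lfloor1/(200u)\rfloor\}.
$$

These values are admissible in Section 4.1, and $\delta$ is a margin of the resulting instance. They satisfy

$$
mu\ge\min\{du,1/400\}\ge\max\{1000\varepsilon,\ \omega/400\}.
$$

Put $y=mu/(160\varepsilon)$. Then $6\le y\le1/\varepsilon$, and $1+\omega/\varepsilon\le1+64000y\le y^8$.

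Proposition 4.1 i) gives $n^*\ge\frac D2\ln\frac1\varepsilon$. If $Dp\le1/320$, part ii) gives $n^*\ge(\ln y)/(2p)$. If $Dp>1/320$, then $(\ln y)/(2p)\le160D\ln(1/\varepsilon)\le320n^*$. In both cases,

$$
n^*\ge\frac{\Lambda}{1280\,\kappa}\cdot\frac{\ln y}u .
$$

If $u=\delta$, then $(\ln y)/u\ge\frac1{8\delta}\ln(1+\omega/\varepsilon)$. Otherwise,

$$
\frac{\ln y}u\ge\frac D{2000\,\varepsilon}\ge\frac1{2000\,\delta}\ln\Big(1+\frac\omega\varepsilon\Big).
$$

So $n^*$ is at least an absolute constant times each of the two terms of (1). □

## 5. Comparison with Metropolis-Hastings in $T_\mathcal F$

In Section 4, only restarts were useful. We now turn to the problem of Section 5 of Rabusseau and Denis (2014), where local modifications matter. Their experiments suggested that Algorithm 1 overtakes MH on trees as the target grows.

The alphabet has a leaf $a$ and a binary symbol $\sigma$. The symmetric mismatch distance $\Delta$ is defined by $\Delta(a,a)=0$, $\Delta(t,a)=|t|$ for $t\ne a$, and

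$$
\Delta(\sigma(t,t'),\sigma(\tau,\tau'))=\Delta(t,\tau)+\Delta(t',\tau').
$$

By induction, $\big||t|-|\tau|\big|\le\Delta(t,\tau)\le|t|+|\tau|$. Given a target $\hat t$ with $N$ nodes, let $\phi(t)=e^{-\Delta(t,\hat t)}$.

Their automaton defines two distributions on trees by

$$
\begin{aligned}
\pi_1(a)&=0.1, & \pi_1(\sigma(t,t'))&=0.9\,\pi_1(t)\pi_2(t'),\\
\pi_2(a)&=0.6, & \pi_2(\sigma(t,t'))&=0.4\,\pi_2(t)\pi_2(t').
\end{aligned}
$$

We take $\pi=(\pi_1+\pi_2)/2$ and $\mu=(\pi_1,\pi_2)$, and we fix a triangle $\mathcal X$ whose interior contains the closure of $\mu(T_\mathcal F)$. By multilinearity, each $c^{-1}\pi$ is a mixture of $\pi_1$ and $\pi_2$. Also $\pi_i(t)\le0.6^{\ell(t)}$, where $\ell(t)=(|t|+1)/2$ is the number of leaves.

We assume that $q_t(c)\ge|t|^{-2}$ for all $c\in C_\mathcal F(t)$. This holds for their rule, which picks a uniform level of $t$ and then a uniform node of that level.

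From a tree $t$, *MH in $T_\mathcal F$* proposes $t^*=c[\tau]$ with $c\sim q_t$ and $\tau\sim c^{-1}\pi$. It accepts with probability

$$
\min\Big\{1,\frac{\phi(t^*)\,q_{t^*}(c)\,\pi(t)}{\phi(t)\,q_t(c)\,\pi(t^*)}\Big\}.
$$

This chain is reversible with respect to $\phi$. Like Algorithm 1, it evaluates $\phi$ on one new tree per step.

**Theorem 5.1.** *Let $\hat t$ be any tree with $N$ nodes.*

*i) From any initial tree $t_1$, with $L=N+|t_1|$, Algorithm 1 satisfies*

$$
\mathbb P(\hat t\notin T_{n+1})\le2^L\exp\Big(-\frac{\gamma n}{1280L^2}\Big).
$$

*ii) There is an $N_0$, depending only on $\mathcal X$, such that for $N\ge N_0$ we have $n_{\rm mix}(\varepsilon)=O\big(\gamma^{-1}L^2(L+\ln(1/\varepsilon))\big)$.*

*iii) There is an initial law on trees of size at most $2N+1$ from which MH in $T_\mathcal F$ visits or proposes $\hat t$ within $n$ steps with probability at most $(nN+1)(1+e^{-3})^{-(N+1)/2}$.*

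From this same initial law, Algorithm 1 thus finds the maximizer in $O(N^3/\gamma)$ steps with high probability, while MH in $T_\mathcal F$ needs $e^{\Omega(N)}$ steps. The proof of i) combines Lemma 3.2 with the fitness-level method (Wegener, 2002). On bit strings, Metropolis search and elitist search were compared by Jansen and Wegener (2007).

*Proof.* i) Let $\Delta_n=\min_{t\in T_n}\Delta(t,\hat t)\le L$, and suppose that $\Delta_n>0$. Apply Lemma 3.2 with $s=1/e$ and $D=3$. Since $\Delta$ is integer-valued, the parent $t$ attains $\Delta_n$ with probability at least $\gamma(1-1/e)^2/3\ge\gamma/8$. In that case $|t|\le N+L\le2L$.

Some position belongs to both $t$ and $\hat t$ and carries different labels in them. Replace the subtree of $t$ at this position by $a$ if $\hat t$ has a leaf there, and by $\sigma(a,a)$ otherwise. The distance decreases by at least 1. The required context has probability at least $1/(4L^2)$. The required subtree has probability at least $1/20$ under both $\pi_1$ and $\pi_2$.

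Hence $\Delta_{n+1}\le\Delta_n-1$ with conditional probability at least $p=\gamma/(640L^2)$, and $\Delta_n$ never increases. The expectation of $2^{\Delta_n}\mathbb 1\{\Delta_n>0\}$ is therefore multiplied by at most $1-p/2$ at each step. This proves i).

ii) Let $b=\inf_{t,i}\beta_i(\mu(t))>0$. By (2),

$$
\widetilde\phi_{\{\hat t\}}(\mu(t))=\min_i\frac{\beta_i(\mu(t))}{\beta_i(\mu(\hat t))}\ge b .
$$

Suppose that $t\neq\hat t$ and $\phi(t)>b$. Then $|t|\ge N-\ln(1/b)$, so $\mu(t)$ and $\mu(\hat t)$ tend to $0$ uniformly as $N\to\infty$. For $N$ large enough in terms of $\mathcal X$, the minimum above thus exceeds $1/e\ge\phi(t)$.

For such $N$, we have $\widetilde\phi_{\{\hat t\}}(\mu(t))\ge\phi(t)$ for every tree, so $f=\widetilde\phi_{\{\hat t\}}$. Hence $\eta_{k+1}=0$ whenever $\hat t\in T_{k+1}$. Proposition 3.2 gives $\mathrm{err}(n)\le e^{-\gamma k/6}+\mathbb P(\hat t\notin T_{k+1})$ for $n\ge2k+1$, and we conclude by i).

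iii) Consider the trees obtained from $\hat t$ by replacing any subset of its leaves with $\sigma(a,a)$. They have size at most $2N+1$, and their total $\phi$-mass is $W=(1+e^{-3})^{\ell(\hat t)}$. Start from the restriction of $\phi/W$ to this set. Since $\phi$ is invariant, the law of the chain is at most $\phi/W$ at all times.

Let $R(\tau)=\sum_{\tau'}e^{-\Delta(\tau',\tau)}$. To propose $\hat t=c[\tau]$ through the context $c$, the chain must be at a tree $c[\tau']$, whose value is $e^{-\Delta(\tau',\tau)}$. The probability of proposing $\hat t$ at a given step is therefore at most

$$
\frac1W\sum_{(c,\tau):\ c[\tau]=\hat t}R(\tau)\,[c^{-1}\pi](\tau). \tag{8}
$$

There are at most $4^{k-1}$ trees with $k\ge1$ internal nodes, so $R(a)\le1+e^{-3}/(1-4e^{-2})\le1.11$. Since $R\ge1$, we also have

$$
R(\sigma(\tau,\tau'))\le e^{-3}+R(\tau)R(\tau')\le1.05\,R(\tau)R(\tau').
$$

By induction, $R(\tau)\le1.11^{\ell(\tau)}1.05^{\ell(\tau)-1}\le1.2^{\ell(\tau)}$. As $[c^{-1}\pi](\tau)\le0.6^{\ell(\tau)}$, each of the $N$ terms of the sum in (8) is at most 1. The chain starts at $\hat t$ with probability $1/W$, and a union bound completes the proof. □

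## 6. Conclusion

We have strengthened the weak convergence theorem of Rabusseau and Denis (2014) to an explicit total variation bound, and determined the worst-case mixing time of their algorithm. Concavity is used at three points. It makes the selection of parents favor good trees, it turns bounds for individual trees into a bound for the whole target, and it limits the cost of changing the target while the chain runs. The first of these effects also yields the exponential advantage of Theorem 5.1.

Several questions remain. We have not determined the optimal dependence on $\gamma$ and $\Gamma$, which matters for very local proposals in high dimension. The lower bound of Section 4 concerns Algorithm 1, and another sampler for $\hat f$ might do better. Finally, the lower bound of Theorem 5.1 is proved for one initial law, and it would be interesting to extend it to a start drawn from the prior.
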